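\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defi}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{A Random Matrix Analogue of Rankin--Selberg Convolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Random Matrix Theory predicts the low-lying zeros of a family of $L$-functions from its symmetry type, and for suitable families the symmetry constants multiply under Rankin--Selberg convolution. Blackwell et al.\ asked for an operation on random matrices that models this convolution. We give one. To an irreducible representation of a compact group we attach an $n\times n$ Hermitian matrix, a sum of $d$ independent local factors with Gaussian weights. Two such matrices are convolved by tensoring their local parameters.

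If $d\ge n^\epsilon$, we prove that all $k$-level densities at the origin, for smooth compactly supported test functions, converge to the unitary, symplectic or orthogonal densities of Katz and Sarnak, according to the Frobenius--Schur indicator. Symmetry constants therefore multiply, whatever the groups and the relative sizes of the factors. For polynomially comparable sizes we also find the joint limit. Representations that are neither isomorphic nor dual give independent processes, although their matrices are built from the same random variables. Both results follow from a general criterion: for jointly Gaussian matrices, a power saving in the method of moments determines the joint local statistics.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{History}

The philosophy of Katz and Sarnak \cite{KS} assigns to a family $\mathcal F$ of $L$-functions a classical compact group, whose eigenvalues near $1$ model the zeros near the central point. Write $c_{\mathcal F}=0$, $1$ or $-1$ according as this group is unitary, symplectic or orthogonal. For suitable families, and for the $1$-level density with small Fourier support, Due\~nez and Miller \cite{DM} proved that Rankin--Selberg convolution obeys the law
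\begin{equation}\label{eq:DM}
c_{\mathcal F\times\mathcal G}\ =\ c_{\mathcal F}\,c_{\mathcal G}.
\end{equation}
Sarnak, Shin and Templier \cite{SST} interpret $c_{\mathcal F}$ as the Frobenius--Schur indicator of the Sato--Tate group of the family.

It is natural to look for \eqref{eq:DM} on the matrix side. Morrison \cite{Mor} experimented with Kronecker products, but the Kronecker product of two independent Haar unitary matrices of the same large size has Poisson statistics \cite{TSKZZ}. Blackwell et al.\ \cite{BBD} returned to the problem and tried the ``disco'' matrix
\[
\cD_1(A,B)\ =\ \begin{bmatrix}A&B\\B&A\end{bmatrix}.
\]
They studied its eigenvalue density, concluded that it does not model convolution, and asked about its spacings.

We follow the arithmetic definition, which takes a tensor product at each prime separately. The expected statistics can then be read from the symmetry classifications of Dyson \cite{Dy} and Altland--Zirnbauer \cite{AZ}. The difficulty is to prove them, since the resulting matrices may have very little randomness for their size. For sums of this kind the global spectrum is well understood \cite{BBvH,CDBBT}. Bulk statistics are known for polynomials in Wigner matrices \cite{GHW}, whose linearizations are tensor sums with one factor of fixed size. They are also known for one-parameter perturbations of a typical Wigner matrix \cite{CES}, a paper which proves independence of the gaps of two correlated matrices as well. Our concern is with the origin, where the three symmetry types differ, and with the joint law for several representations.

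\subsection{Notation}

We write $\av X$ for the normalized trace, and $\|X\|$, $\|X\|_2$, $\|X\|_1$ for the operator, Hilbert--Schmidt and trace norms. Given a unitary $J$ with $J^T=\pm J$, put $\tilde X=JX^TJ^{-1}$. We use four \emph{classes} of $n\times n$ Hermitian matrices:
\begin{itemize}
\item U, all Hermitian matrices;
\item Sp, those with $\tilde H=-H$, where $J^T=-J$;
\item SO, those with $\tilde H=-H$, where $J^T=J$, divided into SO(even) and SO(odd) by the parity of $n$;
\item RS, the real symmetric matrices, for which we take $J=I$.
\end{itemize}
Each class has a standard Gaussian element $W$. For $C$ in the class, $\Tr(WC)$ has variance $n^{-1}\Tr C^2$ in class U and $2n^{-1}\Tr C^2$ in the others. Thus
\begin{equation}\label{eq:wick}
\E\,WXW=\av X\pm n^{-1}\tilde X,\qquad \E\,\Tr(WX)W=n^{-1}(X\pm\tilde X).
\end{equation}
The signs depend on the class, and the terms with $\tilde X$ are absent in class U.

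Let $\rho_{\rm sc}$ be the semicircle density on $[-2,2]$. The \emph{local process} of a matrix at an energy $E$ consists of the points $n\rho_{\rm sc}(E)(\lambda_i-E)$. We take $E\in(-2,2)$ in classes U and RS, and $E=0$ in classes Sp and SO. Each class has a \emph{limit process}. For U and RS it is the bulk process of the GUE and the GOE. For the others it is the set $\{\pm x\}$, together with $0$ for SO(odd), where the points $x>0$ are determinantal with the Katz--Sarnak kernel
\begin{equation}\label{eq:KS}
\frac{\sin\pi(x-y)}{\pi(x-y)}\ \pm\ \frac{\sin\pi(x+y)}{\pi(x+y)}.
\end{equation}
Here the sign is $+$ for SO(even), and $-$ for Sp and SO(odd).

Several local processes \emph{converge jointly} if all joint moments of their linear statistics converge, for test functions in $C_c^\infty(\mathbb R)$. This gives convergence of all $k$-level densities for such test functions, with no restriction on Fourier support. An event holds with \emph{overwhelming probability} if it fails with probability $O(n^{-D})$ for every $D$.

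\begin{defi}
Fix integers $N,d\ge1$. For each ``prime'' $p\le d$, choose independently a standard Gaussian $g_p$ and a Haar element $q_p\in{\rm USp}(2N)$. These are shared by all families.

A \emph{family} $\mathcal F=(\Gamma,\rho)$ is a compact group with an irreducible unitary representation. A random member of it is a sequence $f=(U_p)_{p\le d}$ of independent Haar elements of $\Gamma$, independent of the $g_p$ and $q_p$. Its matrix, of size $2N\dim\rho$, is
\begin{equation}\label{eq:model}
H(f,\rho)\ =\ \frac{i}{\sqrt{2d}}\sum_{p\le d}g_p\,(V_p-V_p^*),\qquad V_p=q_p\otimes\rho(U_p).
\end{equation}
The \emph{symmetry constant} is $c_{\mathcal F}=\int_\Gamma\Tr\rho(U^2)\,dU\in\{0,1,-1\}$. The \emph{convolution} of $\mathcal F$ with $\mathcal G=(\Gamma',\rho')$ is $\mathcal F\times\mathcal G=(\Gamma\times\Gamma',\rho\otimes\rho')$. Independent members $f$ and $f'$ give the member $f\times f'=(U_p,U_p')_{p\le d}$.
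\end{defi}

The $U_p$ play the role of Satake parameters. The polynomial $\det(s-\frac12-iH(f,\rho))$ has its zeros on the critical line, and it is unchanged under $(s,\rho)\mapsto(1-s,\bar\rho)$.

\subsection{Main Results}

\begin{thm}\label{thm:main}
Fix $h\ge1$ and $\epsilon>0$. Let $\rho_1,\dots,\rho_h$ be irreducible unitary representations of a compact group $\Gamma$, no two of which are isomorphic or dual, with fixed symmetry constants $c_1,\dots,c_h$. Put $n_a=2N\dim\rho_a$ and $n=\max n_a$. Let $\Gamma$, $\rho_a$, $N$ and $d$ vary in any way such that
\[
n\to\infty,\qquad \min(d,n_1,\dots,n_h)\ \ge\ n^\epsilon .
\]
Then the local processes at $0$ of $H(f,\rho_1),\dots,H(f,\rho_h)$ converge jointly to independent limit processes. The $a$\textsuperscript{th} limit has type {\rm U}, {\rm Sp} or {\rm SO(even)} according as $c_a=0$, $1$ or $-1$.

The same holds conditionally on all the $q_p$ and $U_p$, uniformly on an event of overwhelming probability.
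\end{thm}

For example, fix $\Gamma$ and let $N\to\infty$. The standard character of ${\rm U}(1)$ gives unitary symmetry, as for Dirichlet characters. The sign character of $\{\pm1\}$ gives symplectic symmetry, as for quadratic characters. The representation ${\rm Sym}^k$ of ${\rm SU}(2)$ gives the constant $(-1)^k$, as for symmetric powers of cusp forms. One may also take $N=1$ and let the representations grow.

\begin{cor}\label{cor:RS}
Let $\mathcal F$ and $\mathcal G$ have fixed symmetry constants, and suppose that $n=2N\dim\rho\dim\rho'\to\infty$ with $d\ge n^\epsilon$. Then the low-lying eigenvalues of $\mathcal F\times\mathcal G$ have the Katz--Sarnak statistics with constant $c_{\mathcal F}c_{\mathcal G}$.

Suppose also that $\rho$ and $\rho'$ are nontrivial and that their matrices have size at least $n^\epsilon$. Then the low-lying eigenvalues of $f$, $f'$ and $f\times f'$ converge jointly to three independent processes, with constants $c_{\mathcal F}$, $c_{\mathcal G}$ and $c_{\mathcal F}c_{\mathcal G}$.
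\end{cor}

Thus, in the limit, the low-lying eigenvalues of the factors carry no information about those of the convolution. This is in sharp contrast with a Kronecker product, whose spectrum is computed from the spectra of its factors.

These results come from a general criterion. Let $H=(H^1,\dots,H^h)$ be a centered, jointly Gaussian tuple of matrices, called its \emph{blocks}. The block $H^a$ has size $n_a$ and a fixed class, and $n=\max n_a\to\infty$. Let $W$ be a tuple of independent standard Gaussian elements of the same classes, independent of $H$. Let $Y_1,Y_2,\dots$ be independent copies of
\[
Y\ =\ H+iW .
\]
We call them \emph{letters}. Note that $\E\,Y\otimes Y=\E\,H\otimes H-\E\,W\otimes W$.

\begin{defi}
The sequence of tuples $H$ is \emph{generic} if for some $\epsilon>0$ we have $\min n_a\ge n^\epsilon$ and
\begin{equation}\label{eq:generic}
\Big|\,\E\prod_j\big\langle Y^{a_j}_{i(j,1)}\cdots Y^{a_j}_{i(j,l_j)}\big\rangle\Big|\ \le\ C_k\,n^{-\epsilon k}
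\end{equation}
for every $k$ and every product in which each of $Y_1,\dots,Y_k$ occurs exactly twice.
\end{defi}

\begin{thm}\label{thm:criterion}
The local processes of the blocks of a generic Gaussian tuple converge jointly to independent limit processes of their classes. The energies are fixed, lie in $(-2,2)$, and equal $0$ in classes {\rm Sp} and {\rm SO}.
\end{thm}

The criterion also shows that the disco behaves like a product of two $L$-functions.

\begin{cor}\label{cor:disco}
Let $X_1,\dots,X_{2d}$ be independent real symmetric $n\times n$ matrices of bounded norm, whose entries have the same joint second moments as those of the GOE, and let $d\ge n^\epsilon$. With independent standard Gaussians $g_p$, put $A=d^{-1/2}\sum_{p\le d}g_pX_p$ and $B=d^{-1/2}\sum_{p>d}g_pX_p$. At any fixed $E\in(-2,2)$, the eigenvalues of $\cD_1(A,B)/\sqrt2$, centered at $E$ and scaled by $n\rho_{\rm sc}(E)$, converge to the union of two independent GOE bulk processes.
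\end{cor}

We sketch the proof of Theorem \ref{thm:criterion}. We reveal $H$ as a Brownian motion on $[0,1]$. When variance $\eta$ remains, the remaining noise acts mainly on a spectral window of about $n\eta$ eigenvectors. We show that \eqref{eq:generic} reproduces itself on this window with the same power saving. When the window has shrunk to a very small power of $n$, the saving exceeds any needed power of its dimension, and the remaining noise can be replaced by $W$.

Following resolvents along characteristics is a known method \cite{vSW}, as is the use of a hierarchy of resolvent loops \cite{YY}. Resetting a correction at each scale appears in the work of Yang and Yin \cite{YaY} on the Anderson model, who credit it to a preprint of OpenAI. Our hierarchy is closed by a combinatorial estimate for large chord diagrams, Lemma \ref{lem:large}.

In Section \ref{sec:moments} we deduce the other results from Theorem \ref{thm:criterion}. Sections \ref{sec:diagrams} and \ref{sec:step} contain the descent through the scales, and Section \ref{sec:local} completes the proof. The Appendix treats deformations of $W$ at the origin.

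\section{Moments of the Ensembles}\label{sec:moments}

Write $X\prec X'$ if $|X|\le n^\xi X'$ with overwhelming probability for every $\xi>0$. For positive matrices the inequality is one of quadratic forms. We use three routine facts without comment. First, our random variables have polynomially bounded moments, so such bounds pass to expectations. Second, they have polynomial moduli of continuity in their parameters, so by a net argument the bounds hold for all parameter values at once. Third, by a diagonal argument, countably many such bounds hold as deterministic bounds on a single event of overwhelming probability. When we condition, we restrict to such an event.

\begin{lem}\label{lem:generic}
Let $X_1,\dots,X_d$ be independent tuples in the given classes, of bounded norm, with $d^{-1}\sum_p\E\,X_p\otimes X_p=\E\,W\otimes W$ for every pair of blocks. Suppose $\min(d,n_1,\dots,n_h)\ge n^\epsilon$. Then with overwhelming probability, conditionally on the $X_p$, the tuple $H=d^{-1/2}\sum_pg_pX_p$ is generic.
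\end{lem}

\begin{proof}
Conditionally, $\E\,Y\otimes Y=d^{-1}\sum_pT_p$, where the $T_p=X_p\otimes X_p-\E\,X_p\otimes X_p$ are independent and centered. The expectation in \eqref{eq:generic} is therefore $d^{-k}\sum F(T_{p_1},\dots,T_{p_k})$ with $F$ multilinear. Each term is bounded, being a combination of averages of normalized traces of bounded matrices. In the $2m$\textsuperscript{th} absolute moment, a term vanishes unless each index occurs at least twice. That moment is thus $O(d^{-mk})$, and so the left side of \eqref{eq:generic} is $\prec d^{-k/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The map $V=q\otimes\rho_a(U)$ is an irreducible representation of ${\rm USp}(2N)\times\Gamma$ with indicator $-c_a$. Put $X=i(V-V^*)/\sqrt2$. For Hermitian $C$ we have $\Tr XC=-\sqrt2\im\Tr VC$, and Schur orthogonality gives $\E|\Tr VC|^2=n_a^{-1}\Tr C^2$.

If $c_a=0$ then also $\E(\Tr VC)^2=0$, so $X$ has the second moments of $W$ in class U. Otherwise $\tilde V=V^*$ for a unitary $J$ with $J^T=-c_aJ$. Then $X$ lies in class Sp if $c_a=1$, and in class SO(even) if $c_a=-1$. For $C$ in that class $\Tr VC=\Tr\tilde C\tilde V=-\overline{\Tr VC}$, so $\E(\Tr XC)^2=2n_a^{-1}\Tr C^2$, as for $W$. Mixed second moments of different blocks vanish, again by Schur orthogonality.

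Lemma \ref{lem:generic} and Theorem \ref{thm:criterion} now give the conditional statement. It is uniform because it holds along every sequence of outcomes in the good event. A product of $k$ linear statistics is $O(n^k)$, so the unconditional statement follows.
\end{proof}

Corollary \ref{cor:RS} follows by taking the representations $\rho\otimes\rho'$, $\rho\otimes1$ and $1\otimes\rho'$ of $\Gamma\times\Gamma'$, since indicators multiply. For Corollary \ref{cor:disco}, recall that $\cD_1(A,B)$ is conjugate to $(A+B)\oplus(A-B)$. Apply Lemma \ref{lem:generic} to the tuples $(X_p,X_p)$ for $p\le d$ and $(X_p,-X_p)$ for $p>d$.

\section{Diagrams and Good States}\label{sec:diagrams}

In this section and the next, all blocks have size $n^{1+o(1)}$. Each has an energy $E$ in a fixed compact subset of $(-2,2)$, with $E=0$ in classes Sp and SO. We suppress the block index. Each trace is taken in one block, and different traces or tensor factors may lie in different blocks. Put
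\[
\theta=n^{-1/Q},\qquad \phi=\theta^{C_0},
\]
where $Q$ is a large fixed integer. Exponents in expressions $\theta^{-C}$ are absolute constants, and the integer $C_0$ is an absolute constant larger than all of them.

We quote two Gaussian inequalities. A centered Gaussian Hermitian matrix satisfies $\|X\|\prec\|\E X^2\|^{1/2}$ \cite{Tro}. A locally Lipschitz function of a standard Gaussian vector satisfies \cite{Pis}
\begin{equation}\label{eq:pisier}
\|F-\E F\|_{L^q}\ \le\ C\sqrt q\,\big\||\nabla F|\big\|_{L^q}.
\end{equation}

\subsection{Definitions}

For $0\le t<1$ let $\eta_t=1-t$ and $K_t=n\eta_t$. Let $m_t$ be the Stieltjes transform of the semicircle law of variance $t$, so that $m_t=-1/(\zeta+tm_t)$. For a fixed but arbitrary $L\ge1$, let
\[
\D_t(L)=\{\zeta:\ |\re\zeta-E|\le L|\im\zeta|,\ \ \eta_t/L\le|\im\zeta|\le L\}.
\]
On this set $m_t$ and $m_t'$ are bounded and $|\im m_t|$ is bounded below. Cauchy's formula on the boundary of $\D_t(2L)$ bounds the divided differences of an analytic function at points of $\D_t(L)$:
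\begin{equation}\label{eq:cauchy}
|F[\zeta_1,\dots,\zeta_r]|\ \le\ C\eta_t^{1-r}\sup_{\D_t(2L)}|F|.
\end{equation}

For $s\le t$ put $\psi_{s,t}(\zeta)=\zeta+(t-s)m_t(\zeta)$. These maps form a flow, satisfy $m_s\circ\psi_{s,t}=m_t$, and send $\D_t(L)$ into some $\D_s(L')$, with $|\im\psi_{s,t}(\zeta)|\asymp|\im\zeta|+\eta_s$. One trajectory is $z_t=E+\eta_tm_1(E+i0)$.

A \emph{state} $(t,A,H)$ consists of a time, a deterministic tuple $A$ and a centered Gaussian tuple $H$, both in the given classes. We drop the subscript $t$ when possible and write
\[
G(\zeta)=(A-\zeta)^{-1},\qquad \delta=\av G-m_t,\qquad T[X]=\E\,YXY .
\]
An \emph{edge of order $r$} is a matrix
\[
\sG=\eta^{r-1}G(\zeta_1)\cdots G(\zeta_r)=\eta^{r-1}G[\zeta_1,\dots,\zeta_r],\qquad \zeta_i\in\D_t(L).
\]
A \emph{loop} with $l\ge1$ letters is
\begin{equation}\label{eq:loop}
\eta^{l/2-1}\av{\sG_1Y_{i_1}\cdots\sG_lY_{i_l}}.
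\end{equation}
When $l=1$ we call the loop \emph{short}, and we require its edge to have order at least $2$. An \emph{empty loop} is $\eta^{r-1}\delta[\zeta_1,\dots,\zeta_r]$. By \eqref{eq:cauchy}, $\av\sG$ is a bounded constant plus an empty loop.

A \emph{diagram with $k$ chords} is the expectation, over the letters only, of a product of loops in which each of $Y_1,\dots,Y_k$ occurs exactly twice. A chord is the pair of occurrences of one letter. Products of diagrams are diagrams. So are complex conjugates, since $Y^*$ has the law of $Y$.

\begin{defi}
Let $n^{-2}\le\gamma\le\phi$. A sequence of states with $K\ge\phi^{-1}$ is \emph{$\gamma$-good} if $\|A\|+\|H\|\prec1$ and if, uniformly on every $\D_t(L)$, we have $\delta\prec\phi$ and $\cD\prec\gamma^k$ for each diagram $\cD$ with $k$ chords.
\end{defi}

Empty loops factor out of a diagram, and in a good state each is $\prec\phi$ by \eqref{eq:cauchy}.

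A product of two edges is $\eta^{-1}$ times an edge. This gives three rules for loops. In them, a resulting loop without letters means some $\av\sG$.
\begin{enumerate}
\item[(R1)] Replacing a letter by $I$ gives $\eta^{-1/2}$ times a loop. Replacing it by an edge gives $\eta^{-3/2}$ times a loop.
\item[(R2)] Averaging over a copy of $W$ that occupies two letter positions of one loop gives a product of two loops, plus $O_\prec(K^{-1})$ times one loop.
\item[(R3)] Averaging over a copy of $W$ that occupies one position in each of two loops gives single loops with coefficients $O_\prec(K^{-2})$.
\end{enumerate}
The last two follow from \eqref{eq:wick}, since $\tilde Y=\pm Y$ and $\tilde G(\zeta)=\pm G(\pm\zeta)$.

\subsection{Centering}

The noise can translate a whole window by much more than its width. We remove this motion. Put $R=\im G(z_t)$ and $\alpha(X)=\av{XR}/\av R$ in each block. A state is \emph{centered} if $\alpha(H)=0$. In classes Sp and SO this is automatic, because $\tilde R=R$. By \eqref{eq:wick},
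\begin{equation}\label{eq:WR}
\E\,\av{WR}W\ =\ O_\prec(n^{-2})\,R .
\end{equation}

\begin{lem}\label{lem:center}
If $(t,A,H)$ is $\gamma$-good and $\gamma\ge K^{-2}$, then $(t,A,H-\alpha(H))$ is $\gamma$-good and centered.
\end{lem}

\begin{proof}
Write $\Cov X=\E\,X\otimes X$. The new letter has covariance
\[
\Cov(Y-\alpha(Y))\ +\ \big[\Cov(W-\alpha(W))-\Cov W\big].
\]
Expand each chord accordingly. We have $\av R\asymp1$, and $R$ is a bounded multiple of an edge of order $2$. So $\alpha(Y)$ is $O(\eta^{1/2})$ times a short loop. By (R1), a chord of the first kind is a bounded combination of old chords.

By \eqref{eq:WR}, the bracket is a combination of $n^{-2}I\otimes R$, $n^{-2}R\otimes I$ and $n^{-2}\eta^{-1}I\otimes I$ with coefficients $\prec1$. By (R1), it removes the chord and leaves a factor $\prec K^{-2}\le\gamma$.
\end{proof}

\subsection{Norm Bounds}

We measure matrices with the weight
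\[
w=|G(z_t)|,\qquad \hat X=\sqrt\eta\,w^{1/2}Xw^{1/2}.
\]
On $\D_t(L)$ we have $|G(\zeta)|\le Cw$. Let $w^\sharp$ be a sum of $O(\log n)$ matrices $\im G(\zeta)$, with $\zeta$ in the upper half of $\D_t(L)$, such that every $y\in[\eta,1]$ is comparable to some $\im\zeta$. If $\|A\|\prec1$, comparing eigenvalues gives $w\prec w^\sharp\prec w$. If also $\delta\prec\phi$, then $\av w\prec1$ and $\eta\|w\|_2\prec\sqrt K$.

For $j\ge0$, let $X_1,\dots,X_j$ be independent, each a copy of $H$ or of $W$, and put
\begin{equation}\label{eq:X}
\cX=\eta^{1+j/2}\,w^{1/2}\,T\big[G(\zeta_0)X_1G(\zeta_1)\cdots X_jG(\zeta_j)\big]\,w^{1/2}.
\end{equation}

\begin{lem}\label{lem:norms}
In a $\gamma$-good state,
\begin{gather}
\|\E\,\hat Y\otimes\hat Y\|+\|\E\,\hat Y\otimes\hat Y^T\|+K^{-1}\|\E\,\hat Y\otimes\hat Y\|_2+\|\cX\|\ \prec\ \gamma,\label{eq:N1}\\
\|\E\hat H^2\|+\|\hat H\|+K^{-1/2}\|\hat H\|_2\ \prec\ 1,\label{eq:N2}\\
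\E|\Tr\hat HX|^2\ \prec\ \min\big\{(K\gamma+K^{-1})\|X\|_2^2,\ (\gamma+K^{-1})\|X\|_1^2\big\}\label{eq:N3}
\end{gather}
for all deterministic $X$. The last two bounds also hold for $W$. When $j=0$ we have $\|\cX\|_2\prec\gamma\sqrt K$.
\end{lem}

\begin{proof}
We may replace $w$ by $w^\sharp$. The two tensors in \eqref{eq:N1} are Hermitian. The trace of the $2p$\textsuperscript{th} power of either is $\prec K^2$ times a sum of polylogarithmically many diagrams with $2p$ chords.

In $\E\Tr(\cX\cX^*)^p$, pair the occurrences of the $X_i$ by Wick's formula. Each pair of $H$'s is a chord plus a pair of $W$'s, and pairs of $W$'s are removed by (R2) and (R3). Hence
\begin{equation}\label{eq:Xmoment}
\E\Tr(\cX\cX^*)^p\ =\ K\sum_\cD c_\cD\,\cD,\qquad \sum|c_\cD|\prec1,
\end{equation}
where each $\cD$ has at least $2p$ chords and the $c_\cD$ do not depend on $A$. Taking $p$ large, or $p=1$, proves \eqref{eq:N1} and the last assertion.

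Next, $\E\,Hw^\sharp H=T[w^\sharp]+\E\,Ww^\sharp W$, and the last term has norm $\prec1$. Also $\av{T[w^\sharp]w^\sharp}\prec\gamma$. This gives $\|\E\hat H^2\|\prec1$ and $\E\|\hat H\|_2^2\prec K$, and hence \eqref{eq:N2}. Finally,
\[
\E|\Tr\hat HX|^2=\Tr\big[(\E\,\hat Y\otimes\hat Y)(X\otimes X^*)\big]+\E|\Tr\hat WX|^2,
\]
and the last term is $\prec K^{-1}\|X\|_2^2$. Now \eqref{eq:N3} follows from \eqref{eq:N1}.
\end{proof}

For $b\ge1$, call $X$ \emph{$b$-tame} if $X=\lambda G(\zeta)+w^{1/2}X'w^{1/2}$, where $|\lambda|\le1$, $\zeta\in\D_t(L)$ and $\|X'\|_2\prec b\sqrt K$. Write $G_B(\zeta)=(A+B-\zeta)^{-1}$.

\begin{lem}\label{lem:tame}
In a $\gamma$-good state the following hold.
\begin{enumerate}
\item[(a)] If $X_1$ and $X_2$ are $b$-tame, then $\av{T[X_1]X_2}\prec b^2\gamma$.
\item[(b)] If $B$ is centered Gaussian with covariance at most that of $\sqrt\eta(H+W)$, then $w\prec|G_B(E+i\eta)|\prec w$.
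\item[(c)] For such $B$, suppose $\zeta$ is within $O(\eta)$ of $\D_t(L)$ and $|G_B(\zeta)|\prec bw$. Then $G_B(\zeta)$ is $b$-tame, and $\eta G_B(\zeta)^2$ is $b^2$-tame with $\lambda=0$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The form is symmetric. The term with two resolvents is a diagram with one chord. A mixed term is at most $K^{-1}\|\cX\|_2\|X'\|_2$, with $j=0$. The remaining term is at most $K^{-1}\|\E\,\hat Y\otimes\hat Y^T\|\,\|X_1'\|_2\|X_2'\|_2$.

(b) Put $v=|G(E+iy)|$. For any Hermitian $A,B$ of norm $\prec1$, and $y\ge1/n$,
\begin{equation}\label{eq:neumann}
\|v^{1/2}Bv^{1/2}\|\le\tfrac12\quad\Longrightarrow\quad|G_B(E+iy)|\prec v .
\end{equation}
Indeed, the Neumann series gives $\im G_B(E+iy')\le2v$ for all $y'\ge y$, and we sum over dyadic $y'$.

Take $y=n^\xi\eta$ with $\xi$ small. As in the proof of \eqref{eq:N2}, we have $\|\E(v^{1/2}Bv^{1/2})^2\|\prec\gamma+\eta/y$. Thus $\|v^{1/2}Bv^{1/2}\|\prec n^{-\xi/2}$, and \eqref{eq:neumann} applies. It then also applies with $A$ and $A+B$ exchanged. Replacing $y$ by $\eta$ costs a factor $n^\xi$, and $\xi$ is arbitrary.

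(c) Choose $\zeta'\in\D_t(L)$ within $O(\eta)$ of $\zeta$ and write
\[
G_B(\zeta)=G(\zeta')-G(\zeta')(B+\zeta'-\zeta)G_B(\zeta).
\]
Both claims follow from $\|w^{1/2}Bw^{1/2}\|_2+\eta\|w\|_2\prec\sqrt K$.
\end{proof}

\section{Descent Through One Scale}\label{sec:step}

Let $(t_0,A,H)$ be $\gamma$-good, and define $t_1$ by $\eta_{t_1}=\theta\eta_{t_0}$. Let $B_s$ be a Brownian motion, independent of the letters, with $B_{t_0}=0$ and increments distributed as multiples $\sqrt{s'-s}\,H$. Put $A_s=A+B_s$. A subscript $s$ refers to the state $(s,A_s,H)$, and tameness always refers to time $t_0$.

\begin{prop}\label{prop:step}
Suppose $\gamma+K_{t_1}^{-1}\le\phi^6$.
\begin{enumerate}
\item[(a)] With overwhelming probability $(t_1,A_{t_1},H)$ is $(\gamma/\theta)$-good. It is $\gamma$-good if the initial state is centered and $\gamma\ge K_{t_1}^{-2}$.
\item[(b)] For deterministic Hermitian $Z$ we have $\|\hat Z_{t_1}\|_2\prec\|\hat Z_{t_0}\|_2$.
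\end{enumerate}
\end{prop}

Clearly $\|A_s\|\prec1$. By Lemma \ref{lem:tame}(b),
\begin{equation}\label{eq:weights}
w_{t_0}\ \prec\ w_s\ \prec\ \theta^{-1}w_{t_0}\qquad(t_0\le s\le t_1).
\end{equation}
So the three tensor bounds in \eqref{eq:N1}, and the bounds \eqref{eq:N2} and \eqref{eq:N3}, hold at time $s$ with a loss $\theta^{-C}$. Along a trajectory of $\psi$, It\^o's formula and \eqref{eq:wick} give
\begin{equation}\label{eq:ito}
dG=-G\,dB\,G+\big(G\,T[G]\,G+\delta\,G^2+O_\prec(n^{-1})\,G\tilde GG\big)\,ds .
\end{equation}

\subsection{The Trace}

\begin{lem}\label{lem:trace}
We have $\delta_s\prec\phi$ on every $\D_s(L)$, for $t_0\le s\le t_1$.
\end{lem}

\begin{proof}
Take the trace of \eqref{eq:ito}. Since $m_s$ is constant along a trajectory, $d\delta$ equals $\delta\av{G^2}\,ds$ plus three terms. By \eqref{eq:N3}, the martingale has quadratic variation $\prec\theta^{-C}(\gamma+K_{t_0}^{-2})$. By Lemma \ref{lem:tame}, the term $\av{T[G]G^2}$ integrates to $\prec\theta^{-C}\gamma$. The term with $\tilde G$ integrates to $\prec\theta^{-C}/K_{t_0}$. So all three contribute $\prec\phi$, uniformly in time.

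As long as $|\delta|\le|\im m|$, we have $|\av{G^2}|\le2|\im m|/|\im\zeta|$. Since $|\im\zeta|$ decreases at rate $|\im m|$, Gronwall's inequality gives $\delta\prec\theta^{-2}\phi$. This holds for every $L$, so Cauchy's estimate improves the bound on $\av{G^2}=m'+\delta'$ to $C+O_\prec(\theta^{-2}\phi/\eta_s)$. This has bounded integral, and a second use of Gronwall's inequality proves the lemma.
\end{proof}

\subsection{Large Diagrams}

Fix $L$ and put $\Lambda_s=\psi_{s,t_1}(\D_{t_1}(L))$. These sets are preserved by the flow, by conjugation, and by negation when $E=0$. We build $w_s^\sharp$ from the points $\psi_{s,t_1}(E+iy)$, with $y\in[\eta_{t_1},1]$ dyadic. Consider the hypothesis
\begin{equation}\label{eq:hyp}
\|\cX_s\|\prec\phi\qquad\text{for all }j\le j_0\text{ and }\zeta_0,\dots,\zeta_j\in\Lambda_s .
\end{equation}
As in the proof of \eqref{eq:N2}, the case $j=0$ implies, with no loss in $\theta$,
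\begin{equation}\label{eq:noloss}
\|\E\hat H_s^2\|+\|\E\hat W_s^2\|+\|\hat H_s\|+\|\hat W_s\|\ \prec\ 1 .
\end{equation}
Here the expectations are over the letter only. The \emph{excess} of a diagram is the sum of $r-1$ over its edges plus the sum of $r$ over its empty loops, where $r$ denotes the order.

\begin{lem}\label{lem:large}
For each $M$ there is a $j_0$, depending only on $M$ and $Q$, such that \eqref{eq:hyp} implies the following for diagrams at time $s$ with parameters in $\Lambda_s$.
\begin{enumerate}
\item[(a)] A diagram with $q$ loops is $\prec\phi^q$.
\item[(b)] A diagram is $\prec\phi^M$ if its number of chords is large enough in terms of $M$, $Q$ and its excess.
\end{enumerate}
\end{lem}

\begin{proof}
Write each edge as $w_s^{1/2}Uw_s^{1/2}$. Then $\|U\|\le C$, and $\|U\|_2\prec\sqrt{K_s}$ if the order is at least $2$. Up to a factor $n^{o(1)}$, a loop with letters is $K_s^{-1}\Tr(U_1\hat Y_{i_1}\cdots U_l\hat Y_{i_l})$. By \eqref{eq:noloss}, every matrix in this product has norm $\prec1$.

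(a) Empty loops are $\prec\phi$ by Lemma \ref{lem:trace}. If a loop contains some letter twice, average over that letter. The result is $\av{T[X_1]X_2}$, where each $X_i$ is a single resolvent, or an edge of higher order, or a product containing a letter. Each is $\theta^{-C}$-tame; in the last case we bound one letter in Hilbert--Schmidt norm. So the average is $\prec\theta^{-C}\gamma\le\phi$.

If a loop has no repeated letter, it is $K_s^{-1}\Tr\hat YX$ with $X$ independent of $Y$. Here $\|X\|_2\prec\theta^{-C}\sqrt{K_s}$, because $X$ contains a letter or an edge of order at least $2$. By \eqref{eq:N3}, the loop is $\prec\theta^{-C}\phi^3\le\phi$. Multiplying these bounds and averaging over the remaining letters proves (a).

(b) By (a), we may assume there are fewer than $M$ loops. Choose $r$ with $n^{M+2}\phi^r\le\phi^M$, and put $j_0=(M+2)r^2$. Write each loop as a word, starting anywhere.

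Suppose first that more than $r^2$ letters are shared by two words $P_1$ and $P_2$, which are either two loops or complementary initial and final parts of one loop. By the Erd\H os--Szekeres theorem, $r$ of these letters occur in the same order in both words, or in opposite orders. Average over these $r$ letters. In the first case $\E\,P_1\otimes P_2$ is a product of $r$ factors $\E\,\hat Y\otimes\hat Y$ and of matrices of norm $\prec1$. In the second case $\E\,P_1\otimes P_2^T$ is such a product with factors $\E\,\hat Y\otimes\hat Y^T$. Either way its norm is $\prec\phi^r$. Bounding each trace by the dimension, the diagram is $\prec n^{M+2}\phi^r$.

Otherwise, consider any run of $j_0+2$ consecutive letters in a loop. At most $j_0$ of them have their partners outside the run, so the run contains a chord. A shortest chord in the run encloses at most $j_0$ letters, all distinct. If there are enough chords, some loop contains $r$ disjoint runs with no edges of order at least $2$. Average over a shortest chord in each. This produces $r$ factors, each a bounded combination of matrices $\cX_s$. By \eqref{eq:hyp}, the diagram is again $\prec n^{M}\phi^r$.
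\end{proof}

\subsection{The Expansion}

\begin{lem}\label{lem:expand}
Let $j_0$ correspond to $M$, and suppose \eqref{eq:hyp} holds uniformly for $t_0\le s\le t$. Every diagram at time $t$ with $k$ chords and parameters in $\Lambda_t$ satisfies
\[
\E\,\cD\ \prec\ (\gamma/\theta)^k+\theta^M .
\]
If the initial state is centered and $\gamma\ge K_{t_1}^{-2}$, then $\gamma/\theta$ may be replaced by $\gamma$.
\end{lem}

\begin{proof}
\emph{Transport.} Put $\psi=\psi_{s,t}$. Define $P_{s,t}\cD$ by replacing $G_t$ with $G_s\circ\psi$, and $\delta_t$ with $\psi'\cdot(\delta_s\circ\psi)$, inside every divided difference. These operations act loop by loop and compose as the flow does. The chain rule for divided differences \cite{FL} is
\[
(F\circ\psi)[\zeta_1,\dots,\zeta_r]=\sum_{1=i_1<\dots<i_q=r}F[\psi(\zeta_{i_1}),\dots,\psi(\zeta_{i_q})]\prod_{a<q}\psi[\zeta_{i_a},\zeta_{i_a+1},\dots,\zeta_{i_{a+1}}].
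\]
By \eqref{eq:cauchy}, the product is $O(\eta_s^{q-1}\eta_t^{1-r})$. So a transported edge is a bounded combination of edges at time $s$. Orders do not increase, and an order of at least $2$ stays at least $2$. The Leibniz rule and the boundedness of $\psi'$ show that a transported empty loop is a bounded combination of empty loops.

The prefactor in \eqref{eq:loop} contributes $(\eta_t/\eta_s)^{l/2-1}$. This is at most $1$, except that a short loop contributes $(\eta_s/\eta_t)^{1/2}$.

\emph{Moves.} It\^o's formula gives
\begin{equation}\label{eq:duhamel}
\E\,\cD=P_{t_0,t}\cD+\int_{t_0}^t\E\,[\mathcal L P_{s,t}\cD]\,\frac{ds}{\eta_s},
\end{equation}
where $\mathcal L$ is found by taking divided differences in \eqref{eq:ito}. For empty loops, the factor $\psi'$ cancels the term $\delta m_s'$ in $\delta\av{G^2}$ and leaves $\delta\delta'$.

By the Leibniz rule, the martingale term inserts a letter $H$ into an edge, cutting it into two edges whose orders sum to $r+1$. A cross variation inserts $H$ into two different edges or empty loops, and a pair of $H$'s is a chord plus a pair of $W$'s. By (R2) and (R3), $\mathcal L$ is a sum of boundedly many moves of four kinds.
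\begin{itemize}
\item A \emph{chord move} adds one chord. It keeps the number of loops and does not increase the excess.
\item A \emph{split} divides a loop with at least two letters into two loops with letters.
\item A \emph{drift move}, coming from $\delta G^2$ or $\delta\delta'$, adds one empty loop.
\item A \emph{small move} is any remaining term. It has coefficient $\prec K_s^{-1}$ and removes at most two loops.
\end{itemize}
The first three kinds have bounded coefficients. Each move acts on at most two loops, keeps all existing chords, keeps the parameters in $\Lambda_s$, and adds a bounded amount to the excess.

Iterate \eqref{eq:duhamel}. Stop a branch as soon as it has at least $M$ loops, or has made $M$ small moves, or has made $k_0$ chord moves. Splits and drift moves each add a loop, so a branch has at most $3M$ of them. Its excess is therefore bounded independently of $k_0$. Choose $k_0$ so that Lemma \ref{lem:large}(b) applies. The expansion is then finite, and each time integral costs at most $\log n$.

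\emph{Stopped branches.} Fewer than $M$ short loops are transported at any time, so together they contribute at most $\theta^{-M/2}$. By Lemma \ref{lem:large}, or by the coefficients of the small moves, each stopped branch gains a factor $\phi^M$. These branches total $\prec\theta^M$.

\emph{Branches that reach $t_0$.} Suppose a branch has $u$ chord moves, $e$ drift moves and $v$ small moves. Its last diagram has $k+u$ chords and at least $e-2u-2v$ empty loops. By goodness at $t_0$, and apart from the factors due to short loops, it contributes
\[
\prec\ \gamma^{k+u}\phi^{e-2u-2v}K_{t_1}^{-v}\ \le\ \gamma^k\phi^{u+e+v}.
\]

A short loop contributes at most $\theta^{-1/2}$ over each maximal interval in which no move acts on it. Splits do not act on short loops, so at most $2(u+e+v)$ such intervals end at a move. At most $2(k+u)$ of them end at $t_0$. Since $\phi\le\theta^2$, the branch is $\prec(\gamma/\theta)^k$.

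\emph{The centered case.} We must avoid the loss from the intervals that end at $t_0$. The stopping rule does not depend on the terms of the chain rule, so we may recombine the transports of such a short loop into a single $P_{t_0,s}$. Put $\psi=\psi_{t_0,s}$ and $F(\zeta)=\av{G_{t_0}(\zeta)Y}$. The loop becomes
\[
\eta_s^{r-3/2}(F\circ\psi)[\zeta_1,\dots,\zeta_r],\qquad r\ge2 .
\]
Let $z=z_{t_0}$ when $\im\zeta>0$ and $z=\bar z_{t_0}$ when $\im\zeta<0$. Then
\[
F(\psi(\zeta))=F(z_{t_0})+(\psi(\zeta)-z)\,F[\psi(\zeta),z]-2i\av{YR_{t_0}}\mathbf 1_{\im\zeta<0}.
\]
The first term is constant, so its divided difference vanishes.

For the second term, $\psi(z_s)=z_{t_0}$ gives $|\psi(\zeta)-z|\le C|\im\zeta|$. In Cauchy's formula for the divided difference, $\oint|\im\zeta|^{1-r}|d\zeta|\prec\eta_s^{2-r}$. So this term is an integral of the short loops $\eta_{t_0}^{1/2}F[\psi(\zeta),z]$ against a measure of mass $\prec1$.

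The third term gives $O(\theta^{-1/2})\,\eta_{t_0}^{-1/2}\av{YR_{t_0}}$. By centering, $\av{YR_{t_0}}=i\av{WR_{t_0}}$. By \eqref{eq:WR} and (R1), a chord with such a term at one or both ends is removed, leaving a factor $\prec\theta^{-1}K_{t_0}^{-2}\le\gamma$. So each chord contributes $\gamma$ with no further loss, and the branch is $\prec\gamma^k$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:step}}

We first prove \eqref{eq:hyp} on $[t_0,t_1]$. Choose $p$ with $n^{1/2p}\le\theta^{-1}$. Take any $M$ with $\theta^M\le\phi^{10p}$, and the corresponding $j_0$. Let $\cX_s^0$ be $\cX_s$ with its two outer weights replaced by $w_{t_0}$. By \eqref{eq:weights},
\[
\|\cX_s^0\|\prec\|\cX_s\|\prec\theta^{-1}\|\cX_s^0\|.
\]
Let $\nu(s)$ be the supremum of $\E\|\cX_s^0\|$ over the choices in \eqref{eq:hyp}. This is a deterministic continuous function, and $\nu(t_0)\prec\gamma$.

Suppose $\nu\le\phi^2$ on $[t_0,t]$. We apply \eqref{eq:pisier} to $F=\|\cX_s^0\|$, viewed as a function of the Gaussians that generate $B_s$ and the $X_i$. A unit direction changes $B_s$ by $\sqrt{s-t_0}\,Z$, or some $X_i$ by $Z$. By the second bound in \eqref{eq:N3}, $\|\hat Z_{t_0}\|\prec\phi^3$. Also
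\[
\|\E\,\hat YX\hat Y\|\le(\|\E\hat H^2\|+\|\E\hat W^2\|)\,\|X\| .
\]
For $j=0$ we use the weights at time $t_0$ and obtain $|\nabla F|\prec\theta^{-C}\phi^3\le\phi^2$. This proves \eqref{eq:hyp} for $j=0$, and hence \eqref{eq:noloss}. For $j\ge1$ we use the weights at time $s$. By \eqref{eq:noloss} each undifferentiated factor is $\prec1$, so the same gradient bound holds with $C$ independent of $j$. Thus \eqref{eq:hyp} holds on $[t_0,t]$.

Now \eqref{eq:Xmoment} at time $t$ and Lemma \ref{lem:expand} give
\[
\nu(t)\ \prec\ \big(n(\gamma/\theta)^{2p}+n\theta^M\big)^{1/2p}\ \prec\ \phi^4 .
\]
So for large $n$ the function $\nu$ never reaches $\phi^2$, and \eqref{eq:hyp} holds on $[t_0,t_1]$.

Since $L$ and $M$ were arbitrary, we may apply Lemma \ref{lem:expand} to the diagram $|\cD|^{2q}$, which has $2qk$ chords, with a negligible term $\theta^M$. Markov's inequality and Lemma \ref{lem:trace} prove (a).

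For (b), let $Z\ne0$, and put $\Xi=Zw_{t_0}Z$ and $F_s=\Tr\Xi w_s^\sharp$. By \eqref{eq:ito}, \eqref{eq:hyp} and Lemma \ref{lem:trace}, the drift of $F_s$ is $\prec\phi F_s/\eta_s$. By the second bound in \eqref{eq:N3}, its quadratic variation has rate $\prec\phi^2F_s^2/\eta_s$. So $\log F_s$ changes by $\prec\phi$. With \eqref{eq:weights}, this gives
\[
\eta_{t_1}\Tr(w_{t_1}Zw_{t_1}Z)\ \prec\ \eta_{t_0}\Tr(\Xi w_{t_1})\ \prec\ \eta_{t_0}\Tr(\Xi w_{t_0}),
\]
which is (b). \qed

\section{Convergence of the Local Statistics}\label{sec:local}

\subsection{The Last Scale}

Let $\Phi(X)$ be a product of $k$ statistics $\Tr\varphi(n_a(X^a-E)+u)$, with fixed functions $\varphi\in C_c^\infty(\mathbb R)$ and shifts $u\in[0,1]$. We keep the conventions of Section \ref{sec:diagrams}.

\begin{lem}\label{lem:last}
There is an integer $C_k$ such that, in a $\gamma$-good state and uniformly in the shifts, the following hold.
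\begin{enumerate}
\item[(a)] Let $H''$ be centered Gaussian with $\Cov H''=\Cov H-\sum_iZ_i\otimes Z_i$, for boundedly many tuples $Z_i$ with $\|\hat Z_i\|_2^2\prec\gamma$. Then
\[
\E\,\Phi(A+\sqrt\eta H'')-\E\,\Phi(A+\sqrt\eta W)\ \prec\ \gamma K^{C_k}.
\]
\item[(b)] Let $X=A+\sqrt\eta H$. Let $\Delta$ be any random Hermitian tuple with $\|\Delta\|\prec1$ and $\|w^{1/2}\Delta w^{1/2}\|_2\prec\lambda\le n^{-c}$. Then $\Phi(X)\prec K^{C_k}$ and $\Phi(X-\Delta)-\Phi(X)\prec\lambda K^{C_k}$.
\end{enumerate}
\end{lem}

\begin{proof}
By the Helffer--Sj\"ostrand formula, each statistic is an integral of $\av{G_B(E+\omega/n_a)}$ over a bounded set of $\omega$. The density vanishes to any prescribed order at $\im\omega=0$. By Lemma \ref{lem:tame}(b), these resolvents satisfy $|G_B|\prec bw$ with $b=K/|\im\omega|$.

(a) Interpolate with $B=\sqrt\eta(\sqrt sH''+\sqrt{1-s}\,W)$. The derivative of $\E\Phi$ in $s$ is the expected Hessian of $\Phi$, contracted with $\frac\eta2(\E\,Y\otimes Y-\sum Z_i\otimes Z_i)$. The letter $Y$ produces the terms
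\[
\eta\av{T[G_B]G_B^2}\qquad\text{and}\qquad\eta\,\E\av{G_B^2Y}\av{G_B'^{\,2}Y},
\]
where $G_B'$ is a second such resolvent. Both are $\prec\gamma$ times a fixed power of $b$ and $b'$, by Lemma \ref{lem:tame} and the Hilbert--Schmidt bound in \eqref{eq:N1}. The corresponding terms with $Z_i$ obey the same bound by the Cauchy--Schwarz inequality. Each undifferentiated factor is $\prec b$. Integrating over the $\omega$'s proves (a).

(b) By \eqref{eq:neumann}, the resolvents of $X-\Delta$ obey the same bound as those of $X$. The claim follows from the resolvent identity and the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Following the Energy}

Now let $H$ be generic, with target energies $E_a$, and fix the number $k$ of test functions. It suffices to work along a subsequence on which each $\log n_a/\log n$ converges. Group the blocks into \emph{clusters} by the limit $\beta$. Sections \ref{sec:diagrams} and \ref{sec:step} apply to each cluster, with $n^\beta$ in place of $n$.

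Write $H=\sH(b_1)$, where $\sH$ is linear and $b_t$ is a standard Brownian motion in a Euclidean space. Call blocks of class U or RS \emph{bulk blocks}. Choose a trial energy $x_a$ in a small fixed neighborhood of $E_a$ for each bulk block, and put $x_a=0$ for the others. We run the descent at the energies $x_a$.

In each cluster use the times $t_j=1-\theta^j$. Let $t_f$ and $t_*<t_f$ be those at which $K_t$ equals
\[
K_f=\phi^{-7}\qquad\text{and}\qquad K_*=K_f^{C_k+1}.
\]
Take $Q$ so large that $K_*^{-2}\ge n^{-\epsilon}$. At time $0$, with $A=0$, edges are bounded scalars and $\delta=0$. Also \eqref{eq:generic}, applied to $\av{T[I]^{2p}}$, gives $\|\E H^2\|\le C$. So $(0,0,H)$ is $K_*^{-2}$-good.

We center at each $t_j\le t_*$ by Lemma \ref{lem:center}, and descend by Proposition \ref{prop:step}. Let $\alpha_j$ be the centering functional at $t_j$, and let $\alpha_*$ be the last one. Since $\alpha_j(I)=1$, the noise after centering is $H-\alpha_j(H)$. The matrix at time $t$ is $A_t=\sH(b_t)-\sigma_t$, where
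\[
\sigma_t=\sigma_{t_j}+\alpha_j\big(\sH(b_t-b_{t_j})\big)
\]
and $t_j$ is the last centering time before $t$. Put $\sH'=\sH-\alpha_*\circ\sH$ and $H'=H-\alpha_*(H)$.

With overwhelming probability, the state at $t_*$ is $K_*^{-2}$-good. After $t_*$ we stop centering and lose a total factor $K_*/K_f$. Hence
\begin{equation}\label{eq:final}
(t_f,A_{t_f},H')\ \text{ is }K_*^{-1}\text{-good}.
\end{equation}

In block $a$, the shift $\sigma_t$ depends on the trial energies only through $x_a$.

\begin{lem}\label{lem:shift}
Uniformly in $x_a$, we have $|\sigma_t|+|\partial\sigma_t/\partial x_a|\prec\phi$.
\end{lem}

\begin{proof}
We use induction on $j$, with $\alpha_{-1}=0$. Given the past, the variables
\[
\alpha_j(H)-\alpha_{j-1}(H)=\alpha_j\big(H-\alpha_{j-1}(H)\big),\qquad
\sqrt\eta\,\partial_x\alpha_j(H)=\sqrt\eta\,\frac{\av{(H-\alpha_j(H))\,\partial_xR}}{\av R}
\]
are centered Gaussians. Here $R=\im z_{t_j}\,GG^*$ and $\partial_xR=\im\big(G^2\,\partial_x(\sigma_{t_j}+z_{t_j})\big)$. By the first bound in \eqref{eq:N3}, both variances are $\prec K_*^{-2}$. There are boundedly many steps.
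\end{proof}

In particular, $x_a+\sigma_{t_f}(x_a)$ covers a fixed neighborhood of $E_a$. We know that $\delta_{t_f}\prec\phi$, that $\sH(b_{t_f})$ has the law of $\sqrt{t_f}H$, and that $Q$ may be taken arbitrarily large. So for each bulk block and each $\xi>0$, with overwhelming probability,
\begin{equation}\label{eq:locallaw}
\av{(H^a-z)^{-1}}=m_1(z)+o(1)
\end{equation}
uniformly for $\re z$ in a fixed neighborhood of $E_a$ and $n_a^{-1+\xi}\le\im z\le11$.

We use this with the following case of the theorem of Landon, Sosoe and Yau \cite[Theorem 2.2 and the remark after it]{LSY}.

\begin{thm}\label{thm:LSY}
Let $V$ be a deterministic $n\times n$ matrix of class {\rm RS} or {\rm U} with $\|V\|\le n^C$. Suppose $c\le\im\av{(V-z)^{-1}}\le C$ for $|\re z-E|\le n^{-\xi}$ and $n^{-1+\xi}\le\im z\le10$. Let $n^{-1+2\xi}\le\eta\le n^{-3\xi}$. Then the correlation functions of $V+\sqrt\eta W$ at $E$, rescaled by the density of the free convolution, converge against smooth compactly supported functions to those of the GOE or GUE bulk process.
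\end{thm}

That density is $\im\mu/\pi$, where $\mu$ is the solution in the upper half-plane of $\mu=\av{(V-E-\eta\mu)^{-1}}$. If $V$ satisfies \eqref{eq:locallaw}, Rouch\'e's theorem shows that the density tends to $\rho_{\rm sc}(E)$.

\subsection{Proof of Theorem \ref{thm:criterion}}

By linearity we may take nonnegative test functions. Write their product as $\Phi_1\Phi_2$, where $\Phi_1$ involves the cluster with the largest blocks and $\Phi_2$ involves the others. Let $\ell$ be the claimed limit of $\E\Phi_1$. By induction on the number of clusters, it suffices to show
\begin{equation}\label{eq:goal}
\E\,\Phi_1\Phi_2=(\ell+o(1))\,\E\,\Phi_2+o(1).
\end{equation}

We first select trial energies that are carried to the targets. Put
\[
\chi_x=\prod_{a\ \rm bulk}n_a\mathbf 1\big\{0\le x_a+\sigma_1(x_a)-E_a\le1/n_a\big\}.
\]
By Lemma \ref{lem:shift}, $\int\chi_x\,dx=1+o(1)$ with overwhelming probability. So it suffices to prove, uniformly in $x$, that
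\begin{equation}\label{eq:goalx}
\E\,\chi_x\Phi_1\Phi_2=(\ell+o(1))\,\E\,\chi_x\Phi_2+o(1)\,\E\,\chi_x+o(1).
\end{equation}
Where $\chi_x\ne0$, the statistics of $H$ at $E$ are statistics of $H-\sigma_1$ at $x$, with shifts $u\in[0,1]$, as in Lemma \ref{lem:last}.

\emph{Fixing the total shift.} From now on $t_*$, $t_f$ and $\eta=1-t_f$ refer to the largest cluster. For large $Q$, every other cluster reaches its final time before $t_*$. Let $\Pi$ be the orthogonal projection onto the span of the linear functionals $\alpha_*\circ\sH$ of all blocks in all clusters. It has rank at most $h$ and is known at time $t_*$. Put
\[
b'=b_{t_f}+\Pi(b_1-b_{t_f}),\qquad \Delta=\sH\big((1-\Pi)(b_1-b_{t_f})\big).
\]
Then $H=\sH(b')+\Delta$. Given the past at $t_*$, the vector $b'$ is independent of $\Delta$ and determines $\sigma_1$ and $\chi_x$. Also $\Delta$ has the law of $\sqrt\eta H''$, where
\[
\Cov H''=\Cov H'-\sum_iZ_i\otimes Z_i,\qquad Z_i=\sH'(e_i),
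\]
and the $e_i$ are an orthonormal basis of the range of $\Pi$.

In the largest cluster, \eqref{eq:N3} with $X=\hat Z_i$ gives $\|\hat Z_i\|_2^2\prec K_*^{-1}$ at time $t_*$. By Proposition \ref{prop:step}(b), this bound persists at time $t_f$.

Given the past at $t_*$, the laws of $b'$ and $b_{t_f}$ differ only in at most $h$ variances, each by a factor $1+o(1)$. So the first has a density with respect to the second that is bounded in $L^2$. Events of overwhelming probability for $b_{t_f}$ therefore hold for $b'$ too. In particular, \eqref{eq:final} and the bound on the $Z_i$ hold for $\sH(b')-\sigma_1$, and \eqref{eq:locallaw} holds for $\sH(b')$.

\emph{The largest cluster.} By Lemma \ref{lem:last}(a), the conditional expectation of $\Phi_1(H)$ over $\Delta$ is
\[
\E_W\Phi_1\big(\sH(b')+\sqrt\eta W\big)+O_\prec(K_f^{-1}).
\]
The blocks of $W$ are independent, so this expectation factors over the blocks. It equals $\ell+o(1)$, by Theorem \ref{thm:LSY} for bulk blocks and by Lemma \ref{lem:origin} for the others.

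\emph{The smaller clusters.} Let such a cluster have final state $(t',A',H')$, with weight $w'$ and parameters $\eta'$ and $K'$. The conditional covariance of $\Delta$ is at most that of $\sqrt\eta H'$. So \eqref{eq:N2} gives
\[
\|w'^{1/2}\Delta\,w'^{1/2}\|_2\prec(K'\eta/\eta')^{1/2}.
\]
The ratio $\eta/\eta'$ is at most $K_fn^{-c}$, with $c>0$ independent of $Q$. Take $Q$ large. By Lemma \ref{lem:last}(b), where $\chi_x\neq0$ we may then replace $\Phi_2(H)$ by $\Phi_2(\sH(b'))$ with error $o(1)$, even after multiplication by $\Phi_1$.

Make this replacement, average $\Phi_1$ over $\Delta$, and undo the replacement. This proves \eqref{eq:goalx}, and hence \eqref{eq:goal}. \qed

\section{Future Work}

Our proof needs the Gaussian weights in \eqref{eq:model}, and it needs $d\ge n^\epsilon$. We do not know what happens without the weights or for bounded $d$. For ${\rm SU}(2)$ this is close to the spacing problem of Gamburd, Jakobson and Sarnak \cite{GJS}.

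The matrices \eqref{eq:model} have even size, so our orthogonal families all have root number $+1$. Theorem \ref{thm:criterion} allows SO(odd), and it would be interesting to build varying root numbers into the convolution. Finally, Corollary \ref{cor:disco} does not cover a palindromic Toeplitz block, so it does not answer the spacing question of \cite{BBD} for that ensemble.

\section{Appendix}

\subsection{Gaussian Deformations at the Origin}

The following argument adapts the double contour method of Br\'ezin--Hikami and Johansson \cite{Joh}.

\begin{lem}\label{lem:origin}
Let $A$ be a deterministic $n\times n$ matrix of class {\rm Sp}, {\rm SO(even)} or {\rm SO(odd)}. Suppose $K=n\eta\to\infty$ and $\av{(A-iv\eta)^{-1}}\to i$ locally uniformly in $v>0$. Then the local process of $A+\sqrt\eta W$ at $0$ converges to the limit process of its class.
\end{lem}

\begin{proof}
Let $\pm a_j$, for $j\le\lfloor n/2\rfloor$, be the paired eigenvalues of $A$. By continuity we may take them distinct and nonzero. Put $\tau=\eta/n$, and let $p$ be the centered Gaussian density of variance $\tau$. By the Harish-Chandra formula (see \cite{KT}), the positive eigenvalues of $A+\sqrt\eta W$ have density proportional to
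\[
\det\big[p(x_i-a_j)\pm p(x_i+a_j)\big]\,\det\big[x_i^{2j-2+\iota}\big].
\]
The sign is that of \eqref{eq:KS}, with $\iota=0$ for $+$ and $\iota=1$ for $-$.

Let $P(z)=\prod_j(z^2-a_j^2)$. For each root $a$ of $P$, the polynomial
\[
r_a(y)=\int_{\mathbb R}\frac{e^{(iv-y)^2/2\tau}}{\sqrt{2\pi\tau}}\,\frac{P(iv)}{(iv-a)P'(a)}\,dv
\]
satisfies $\int p(y-a')r_a(y)\,dy=\delta_{aa'}$ for all roots $a'$, and $r_{-a}(y)=r_a(-y)$. Thus the polynomials $r_{a_j}\pm r_{-a_j}$ biorthogonalize the density on $(0,\infty)$. By \cite{Bor}, the process is determinantal with kernel
\[
\mathcal K(x,y)\pm\mathcal K(-x,y),\qquad \mathcal K(x,y)=\sum_ap(x-a)r_a(y).
\]

By hypothesis there is a $v_0\sim\eta$ with $\sum_j(a_j^2+v_0^2)^{-1}=1/2\tau$. Let $\mathcal C$ be the boundary of the region $|\arg(z^2+v_0^2)|<\pi/3$. This region contains the real axis and meets the imaginary axis in $i(-v_0,v_0)$. Put $F(z)=e^{z^2/2\tau}P(z)$. The residue theorem gives
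\[
e^{(x^2-y^2)/2\tau}\mathcal K(x,y)=\frac{\sin(v_0(x-y)/\tau)}{\pi(x-y)}
+\frac1{4\pi^2i\tau}\int_{\mathbb R}\int_{\mathcal C}\frac{F(iv)}{F(z)}\,\frac{e^{(xz-ivy)/\tau}}{iv-z}\,dz\,dv .
\]
For $x,y=O(1/n)$, the exponential on the left tends to $1$, and $v_0/\tau\sim n$. It remains to show that the last term is $o(n)$.

Put $s_j=(z^2+v_0^2)/(a_j^2+v_0^2)$. By the choice of $v_0$,
\[
\log|F(z)/F(iv_0)|=\sum_j\big(\re s_j+\log|1-s_j|\big).
\]
On the imaginary axis $s_j\le1$ is real, and each term is at most $-c\min(|s_j|,|s_j|^2)$. On $\mathcal C$ each term equals $\frac12\big(s+\log(1-s+s^2)\big)$ with $s=|s_j|$. This has derivative $(s+s^2)/(2(1-s+s^2))$, so it is at least $c\min(s,s^2)$.

Moreover, at least $K/5$ of the $a_j$ satisfy $a_j^2<14\eta^2$. Indeed,
\[
\sum_j\Big(\frac1{a_j^2+\eta^2}-\frac2{a_j^2+16\eta^2}\Big)\ \sim\ \frac n{4\eta},
\]
only those $j$ give positive terms, and each term is at most $\eta^{-2}$.

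Rescale $z$ and $v$ by $v_0$, and put $\mu(z)=\min(|z^2+1|,|z^2+1|^2)$. The last term is then at most
\[
Cn\iint\frac{\exp\big(C|z|+C|v|-cK\mu(z)-cK\mu(iv)\big)}{|iv-z|}\,|dz|\,dv
\]
over fixed contours that meet transversally. This is $o(n)$ by dominated convergence. So the rescaled kernel converges locally uniformly to \eqref{eq:KS}.
\end{proof}

\end{document}
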